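\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathscr V}
\newcommand{\T}{\mathscr T}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cov}{\operatorname{cov}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks
\title{Sharp Bit and Weight Counts for Generating\\ Rectifiable Measures with ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many bits and how many nonzero weights a ReLU network needs in order to push Lebesgue measure on $[0,1]$ to within $p$-Wasserstein distance $\varepsilon$ of a countably $m$-rectifiable measure in $\R^n$. The results hold for every decay of the mass over the rectifiable pieces, every $p\in[1,\infty)$, and every weight precision. The upper and lower bounds on the error agree up to factors that depend on $p$ alone. For example, if $p=1$, $m<n$, and the mass outside the first $K$ pieces is of order $K^{-\beta}$, then the optimal number $b$ of bits is of order $\varepsilon^{-m}$ for $\beta>1/m$, of order $\varepsilon^{-m}\log^{m+1}(1/\varepsilon)$ for $\beta=1/m$, and of order $\varepsilon^{-n/(1+\beta(n-m))}$ for $\beta<1/m$. This improves the bound $\varepsilon^{-m(1+1/\beta)}\log(1/\varepsilon)$ of Riegler, B\"uhler, Pan, and B\"olcskei for every $\beta$ and answers their question about its optimality. With $B$-bit weights, the optimal number of nonzero weights is of order $b/(B+\log b)+\sqrt b$. For $m$-rectifiable measures and unrestricted precision this is $\varepsilon^{-m/2}$, in place of the earlier $\varepsilon^{-m}$.
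\end{abstract}

\section{Introduction}

A deep generative model samples from a complicated measure by feeding simple noise to a neural network. Its cost at a prescribed Wasserstein error $\varepsilon$ can be measured by the number of bits that specify the network, or by the number of nonzero weights, called the connectivity. Bailey and Telgarsky \cite{BT} showed that scalar uniform noise suffices to generate the uniform measure on $[0,1]^n$. Perekrestenko, Eberhard, and B\"olcskei \cite{PEB} treated arbitrary measures on the cube, using quantized weights. Yang, Li, and Wang \cite{YLW} obtained connectivity $O(\varepsilon^{-d})$ with real weights, for every $d$ above an upper dimension of the target. Most recently, Huang, Pang, Wang, and Lin \cite{HPWL} generated every measure on $[0,1]^n$ from $O(\varepsilon^{-n})$ bits by $O(\varepsilon^{-n})$ iterations of one fixed ReLU layer, and proved both counts optimal in that model.

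Riegler, B\"uhler, Pan, and B\"olcskei \cite{RBPB} studied measures carried by unknown Lipschitz images of compact subsets of $\R^m$, which we call pieces. They constructed collections of $2^{b}$ quantized networks that achieve $W_1$-error $\varepsilon$, where \cite[Corollaries 4 and 6]{RBPB}
\begin{equation}\label{eq:old}
b=\begin{cases}
O(\varepsilon^{-m}\log(1/\varepsilon))&\text{for one piece,}\\
O(\varepsilon^{-m}\log^{m+1}(1/\varepsilon))&\text{for exponential decay,}\\
O(\varepsilon^{-m(1+1/\beta)}\log(1/\varepsilon))&\text{for decay of order $K^{-\beta}$.}
\end{cases}
\end{equation}
The decay is that of the mass outside the first $K$ pieces. They proved that the exponent $m$ cannot be lowered, and asked whether the third bound has a matching converse \cite[end of Section 4.2]{RBPB}. Their networks for one piece have connectivity $O(\varepsilon^{-m})$.

We solve this problem for arbitrary decay and in every $W_p$ with $p<\infty$. Suppose that the first $\kappa(s)$ pieces carry mass at least $1-s$, for all $s\in(0,1]$. Let $e(N)$ be the solution $\varepsilon$ of
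\begin{equation}\label{eq:rate}
\int_0^1\min\bigg\{\Big(\frac{\kappa(s)}{sN\varepsilon^m}\Big)^{\frac p{m+p}},\Big(\frac1{sN\varepsilon^n}\Big)^{\frac p{n+p}}\bigg\}\,\mathrm ds=1.
\end{equation}
The smallest worst-case error attainable with $2^{nN}$ networks is then of order $e(N)$, and one hidden layer suffices to attain it (Theorem~\ref{thm:bits} and Proposition~\ref{prp:pack}). The smallest worst-case error attainable with $M$ nonzero weights of precision $B\in\N\cup\{\infty\}$ is of order
\begin{equation}\label{eq:intro}
e\Big(\frac{M\min\{B+\log M,M\}}{n}\Big)
\end{equation}
(Theorem~\ref{thm:weights}). The constants in both statements are independent of $m$, $n$, $\kappa$, and $B$.

It follows that none of the three bounds in \eqref{eq:old} is sharp. For $m<n$, the number of bits has the order $\varepsilon^{-m}$ of a single piece if and only if
\begin{equation}\label{eq:I}
I:=\int_0^1(\kappa(s)/s)^{p/(m+p)}\,\mathrm ds<\infty.
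\end{equation}
This includes polynomial decay with $\beta>p/m$. For slower decay the optimal exponent involves the ambient dimension (Corollary~\ref{cor:poly}). For a single piece, the order $\varepsilon^{-m}$ of the bit count could also be obtained by combining the result for the cube in \cite{HPWL} with the entropy of Lipschitz balls \cite{KT}. Our main contributions are the general law \eqref{eq:rate} and the trade-off \eqref{eq:intro}. To our knowledge the latter is new already for arbitrary measures on the cube, where it gives connectivity and depth $O(\varepsilon^{-n/2})$. Unrolling the recurrence of \cite{HPWL} gives order $\varepsilon^{-n}$ for both. That recurrence shares its weights and serves all $\varepsilon$ and $p$ at once, which our networks do not.

The proof has two steps. We first split the target into packets, each of which has about the same product of mass and $p$-th power of diameter. The packets are placed on a tree that is adapted to the target and costs $O(n)$ bits per vertex. We then write a traversal of this tree as a program of length $T$ and cut it into $\sqrt T$ blocks. The network looks up the one block that is relevant for its input and executes only that block. For the converse we distribute the mass over many pieces, each at its own resolution, and perturb the resulting atoms independently.

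Several ingredients have precedents. Greedy removal of packets of equal mass is due to Chevallier \cite{Ch}. On the full dyadic grid, \cite{HPWL} uses mass units that shrink towards coarse scales, a depth-first traversal, and a ReLU register machine with a rescaled position register. It also uses the random test points of our Appendix~\ref{sec:count}. Coding by adaptive trees comes from \cite{CDDD}, and balancing mass against diameter is standard in quantization theory; see \cite{KNZ}. The square-root saving is Yarotsky's idea for function approximation \cite{Ya} and rests on bit extraction \cite{BMM}. The additional saving at low precision is Lupanov's device \cite{Lu}. Precision regimes for the approximation of Lipschitz functions were identified in \cite{OSB}, and packings of measures at a single scale appear in \cite{BB,HPWL}.

Section~\ref{sec:nets} fixes the network model, and Section~\ref{sec:steps} shows how networks execute programs. Section~\ref{sec:main} contains the main results and their converses. These use the properties of tree measures proved in Section~\ref{sec:trees}, which does not depend on Section~\ref{sec:main}. Appendix~\ref{sec:count} bounds the number of separated measures that sparse networks can generate.

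\subsection{Notation}
The order $p\in[1,\infty)$ is fixed throughout. Distances, diameters, Lipschitz constants, and the Wasserstein distance $W_p$ refer to the maximum norm $\|\cdot\|$. Cubes are closed and axis-parallel, measures are Borel, and $\log$ has base $2$. We write $\lambda$ for Lebesgue measure on $[0,1]$, $f\#\mu$ for a push-forward, $\delta_y$ for a point mass, and $\chi$ for an indicator. The metric entropy $H_\varepsilon(\mathscr F)$ is the logarithm of the least number of closed $W_p$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathscr F$. Any collection of networks that generates $\mathscr F$ to within $\varepsilon$ thus has at least $2^{H_\varepsilon(\mathscr F)}$ members. The constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend on $p$ only. The symbols $O$ and $\Theta$ are asymptotic, and their constants may also depend on the class of measures.

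\section{ReLU Neural Networks}\label{sec:nets}

We use the layered networks of \cite{RBPB}, without skip connections.

\begin{dfn}
Let $\rho(x)=\max\{x,0\}$ act coordinatewise. A network of depth $L$ is a mapping $\Phi=A_L\circ\rho\circ A_{L-1}\circ\dots\circ\rho\circ A_1$ with affine $A_\ell$. Its weights are the entries of the matrices and bias vectors of the $A_\ell$, and its connectivity is the number of nonzero weights. Set
\begin{equation}
\D_B=2^{-B}\Z\cap[-2,2]\quad\text{for $B\in\N$,}\qquad \D_\infty=\R.
\end{equation}
A $B$-network is a network with weights in $\D_B$. We denote by $\mathcal N_n(M,B)$ the set of $B$-networks $\R\to\R^n$, of any depth and width, with connectivity at most $M$.
\end{dfn}

The following rules will mostly be used without further mention.

\begin{lem}\label{lem:calc}
Let $B,h\in\N$.
\begin{enumerate}
\item A composition of any number of $B$-networks is a $B$-network. Its depth is the sum of the depths, and its connectivity is at most four times the sum of the connectivities.
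\item $B$-networks of equal depth can be run in parallel, on shared or separate inputs, and their connectivities add.
\item The scalar mappings $x\mapsto x$ and $x\mapsto2^{\pm h}x$ are $1$-networks of depth $h$ and connectivity at most $4h$.
\item For $\alpha\in2^{-h}\Z\cap[0,2]$, the mapping $x\mapsto\alpha x$ is a $B$-network of depth $\lceil h/B\rceil$ and connectivity $\lesssim\lceil h/B\rceil$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), insert the identity $y=\rho(y)-\rho(-y)$ at each junction. For (ii), stack the affine mappings. Item (iii) follows from (i). For (iv), write $\alpha=\sum_{i=0}^{q-1}\alpha_i2^{-Bi}$ with $q=\lceil h/B\rceil$ and $\alpha_i\in\D_B$. Starting from $y=0$, apply $(x,y)\mapsto(x,2^{-B}y+\alpha_ix)$ for $i=q-1,\dots,0$.
\end{proof}

As in \cite{SS}, we encode a bit string by $\langle\xi_1\dots\xi_q\rangle=\sum_{i=1}^q2\xi_i4^{-i}\in[0,2/3)$. Trailing zeros do not change the code. For $z=\langle\xi_1\dots\xi_q\rangle$ we have
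\begin{equation}\label{eq:extract}
\xi_1=\rho(4z-1)-\rho(4z-2),\qquad\langle\xi_2\dots\xi_q\rangle=4z-2\xi_1,
\end{equation}
so one fixed $1$-network removes the leading bit. Multiplication by a bit is also a fixed $1$-network, since
\begin{equation}\label{eq:gate}
\xi y=\rho(y+\xi-1)\quad\text{for $\xi\in\{0,1\}$ and $y\in[0,1]$.}
\end{equation}

\section{Realization of Step Functions}\label{sec:steps}

The first building block is a table with $S$ entries of $S$ bits each.

\begin{lem}\label{lem:table}
Let $B,S,h\in\N$ with $h\le\sqrt S$, and set $\eta=2^{-h}$. Let $0=\alpha_0\le\dots\le\alpha_S=1$ be multiples of $\eta$, and let $z_1,\dots,z_S\in2^{-S}\Z\cap[0,1)$. There is a $B$-network $\Phi$ of depth $\lesssim S$ and connectivity $\lesssim S^2/(B+\log S)+S$ such that
\begin{equation}
\Phi(u)=z_j\quad\text{whenever $\alpha_{j-1}+\eta\le u\le\alpha_j$.}
\end{equation}
\end{lem}
\begin{proof}
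Produce all $\alpha_j$ and $\alpha_j+\eta$ from the constant $1$ by Lemma~\ref{lem:calc}(iv), while carrying $u$ along. This takes $\lesssim S+S^{3/2}/B$ weights, which is within the claimed bound because $B+\log S\le2B\sqrt S$. Next compute
\begin{equation}
s_j=\rho(u-\alpha_j)-\rho(u-\alpha_j-\eta),\qquad\varphi_j=s_{j-1}-s_j.
\end{equation}
If $\alpha_{j-1}+\eta\le u\le\alpha_j$, then $\varphi_j=\eta$ and all other $\varphi_i$ vanish. It remains to compute $2^h\sum_jz_j\varphi_j$.

Set $E=\max\{B,\lfloor\frac12\log S\rfloor\}$ and $G=\lceil S/E\rceil$. Write $z_j=\sum_{g=0}^{G-1}2^{-Eg}z_{j,g}$ with $z_{j,g}\in\mathcal Z:=2^{-E}\Z\cap[0,1)$, and put $y_g=\sum_jz_{j,g}\varphi_j$. If $E=B$, one layer with at most $SG$ weights computes all $y_g$. If $E>B$, we group equal coefficients:
\begin{equation}
y_g=\sum_{z\in\mathcal Z}z\sum_{j:\,z_{j,g}=z}\varphi_j.
\end{equation}
The inner sums use $SG$ unit weights in total. By Lemma~\ref{lem:calc}(iv), the multiplications and outer sums use $\lesssim G2^EE\le GS$ weights and depth $\lesssim S$. Finally,
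\begin{equation}
2^h\sum_jz_j\varphi_j=2^h\sum_{g=0}^{G-1}2^{-Eg}y_g.
\end{equation}
Since $Eg<S$ and $h\le S$, Lemma~\ref{lem:calc}(iii) computes the right-hand side with depth $\lesssim S$ and connectivity $\lesssim GS$. The claim follows from $GS\le S^2/E+S$ and $B+\log S\le5E$.
\end{proof}

The step functions that we need are described by programs of the following kind.

\begin{dfn}\label{dfn:program}
A program of length $T$ is a sequence of $T$ instructions acting on a state $(x,r,w,a)$, whose initial value is $(0,1,1,0)$. An instruction either does nothing or is one of the following, numbered $1$ to $7$ in this order:
\begin{gather*}
x\leftarrow x+r,\qquad x\leftarrow x-r,\qquad r\leftarrow2r,\qquad r\leftarrow r/2,\\
w\leftarrow2w,\qquad w\leftarrow w/2,\qquad a\leftarrow a+w.
\end{gather*}
Let $(x_i,r_i,w_i,a_i)$ be the state after $i$ instructions. The program has precision $h\in\N$ if all states lie in $(2^{-h}\Z\cap[0,1])^4$, and it is complete if $a_T=1$. Its output function is
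\begin{equation}\label{eq:F}
F(u)=\sum_{i=1}^T(x_i-x_{i-1})\,\chi_{\{u>a_{i-1}\}}.
\end{equation}
A point $u\in(0,1]$ is regular if $u-a_i\notin(0,2^{-h})$ for $i=0,\dots,T$.
\end{dfn}

Since $F=x_i$ on $(a_{i-1},a_i]$, a complete program satisfies
\begin{equation}\label{eq:law}
F\#\lambda=\sum_{i=1}^T(a_i-a_{i-1})\delta_{x_i}.
\end{equation}
In other words, instruction $7$ deposits mass $w$ at the point $x$.

\begin{thm}\label{thm:program}
Let $B,T\in\N$, and consider a complete program of length at most $T$ and precision $h\le T^{1/4}$. There is a $B$-network of depth $\lesssim\sqrt T$ and connectivity
\begin{equation}
\lesssim\frac T{B+\log T}+\sqrt T
\end{equation}
that agrees with the output function $F$ at every regular point.
\end{thm}
\begin{proof}
Set $\eta=2^{-h}$ and $R=\lceil\sqrt T\rceil$. Pad the program with idle instructions, cut it into $R$ blocks of length $R$, and put $\alpha_j=a_{jR}$.

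\emph{Step 1: Each block can be run by itself.} Every state of the program can be reached from the initial state by at most $6h+2$ instructions, with precision $h$. Indeed, halve $r$ exactly $h$ times, adding it to $x$ according to the binary digits of the desired value of $x$, and then double $r$ up to its desired value, which is a power of two. Do the same with $w$ and $a$. Let $\Pi_j$ consist of such a sequence for the state at time $(j-1)R$, followed by block $j$, and padded to length $R'=R+6h+2$.

A regular $u$ lies in exactly one interval $(\alpha_{j-1},\alpha_j]$, and then $u\ge\alpha_{j-1}+\eta$. In the first part of $\Pi_j$ the register $a$ never exceeds $\alpha_{j-1}$. Hence $u$ is regular for $\Pi_j$, and this part contributes $x_{(j-1)R}$ to the output, as do the first $j-1$ blocks of the original program. The blocks after the $j$-th contribute nothing to \eqref{eq:F}, because $u\le\alpha_j$. The output of $\Pi_j$ at $u$ is therefore $F(u)$.

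\emph{Step 2: Looking up the block.} Represent an instruction by seven bits, where $\xi_i=1$ exactly when it is instruction $i$. The code $z_j$ of the resulting string for $\Pi_j$ lies in $2^{-S}\Z\cap[0,1)$ with $S=14R'$. We have $\sqrt T\le S\lesssim\sqrt T$, and thus $h\le\sqrt S$. Set $\alpha_j=1$ and $z_j=0$ for $R<j\le S$. Lemmas~\ref{lem:calc} and \ref{lem:table} give a network, within the claimed bounds, that maps each regular $u\in(\alpha_{j-1},\alpha_j]$ to
\begin{equation}
(z,y,\bar r,w,v)=(z_j,0,\eta,1,u).
\end{equation}

\emph{Step 3: Executing the block.} In one round, remove seven bits $\xi_1,\dots,\xi_7$ from $z$ by \eqref{eq:extract}, compute $g=\min\{\bar r,\rho(v)\}=\bar r-\rho(\bar r-\rho(v))$, and update
\begin{align}
y&\leftarrow y+\xi_1g-\xi_2g,&\bar r&\leftarrow\bar r+\xi_3\bar r-\tfrac12\xi_4\bar r,\\
w&\leftarrow w+\xi_5w-\tfrac12\xi_6w,&v&\leftarrow v-\xi_7w,
\end{align}
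where the products are computed by \eqref{eq:gate}. A round is a fixed $1$-network. We claim that after $i$ rounds $(\bar r,w,v)=(\eta r_i,w_i,u-a_i)$ in terms of the states of $\Pi_j$, and that $y/\eta$ is the $i$-th partial sum in \eqref{eq:F} for $\Pi_j$. This follows by induction: regularity gives $v\le0$ or $v\ge\eta\ge\bar r$, so in the next round $g=\eta r_i\chi_{\{u>a_i\}}$, and all of $g,\bar r,w$ lie in $[0,1]$. After $R'$ rounds we output $2^hy=F(u)$. This step has depth and connectivity $\lesssim R'+h\lesssim\sqrt T$.
\end{proof}

\section{Rectifiable Measures}\label{sec:main}

We work with a normalized form of the classes in \cite{RBPB}.

\begin{dfn}
Let $m,n\in\N$ with $m\le n$, and let $\kappa\colon(0,1]\to\N$ be nonincreasing. The class $\V=\V(n,m,\kappa)$ consists of the probability measures $\nu$ on $[0,1]^n$ for which there are nonempty compact sets $\A_i\subseteq\R^m$ and Lipschitz mappings $f_i\colon\A_i\to[0,1]^n$, $i\in\N$, with $\diam(\A_i)\Lip(f_i)\le1$ and
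\begin{equation}\label{eq:tail}
\nu\Big(\bigcup_{i\le\kappa(s)}f_i(\A_i)\Big)\ge1-s\quad\text{for all $s\in(0,1]$.}
\end{equation}
\end{dfn}

For $\kappa\equiv1$ these measures are $m$-rectifiable, and for $m=n$ the class contains every probability measure on the cube. We return to the unnormalized classes in Section~\ref{sec:rates}. From now on we write
\begin{equation}
\gamma=\frac p{m+p},\qquad\gamma'=\frac p{n+p},\qquad r_t(s)=\min\Big\{\Big(\frac{t\kappa(s)}s\Big)^{\frac1{m+p}},\Big(\frac ts\Big)^{\frac1{n+p}}\Big\}.
\end{equation}
One may think of $r_t(s)$ as the resolution at which the mass at tail level $s$ is represented. The two entries correspond to a grid on the pieces and a grid in the ambient space. Note that $1/(1-\gamma)$ and $1/(1-\gamma')$ are at most $1+p$.

\begin{lem}\label{lem:rate}
For every real $N>0$, equation \eqref{eq:rate} has a unique solution $\varepsilon=e(N)>0$. It has the following properties.
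\begin{enumerate}
\item $a^{-1}e(N)\le a^{-1/m}e(N)\le e(aN)\le a^{-1/n}e(N)$ for all $a\ge1$.
\item $e(N)\ge N^{-1/m}$ for all $N\ge1$.
\item The number $t=e(N)^p/N$ satisfies
\begin{equation}\label{eq:param}
\int_0^1r_t(s)^p\,\mathrm ds=Nt=e(N)^p,
\end{equation}
and $t\le1/2$ if $N\ge2(1+p)$.
\end{enumerate}
\end{lem}
\begin{proof}
The integrand in \eqref{eq:rate} is at most a multiple of $s^{-\gamma'}$. The integral is therefore finite and continuous in $\varepsilon$, and it decreases strictly from $\infty$ to $0$. Replacing $(N,\varepsilon)$ by $(aN,a^{-1/m}\varepsilon)$ does not decrease the integrand, and replacing it by $(aN,a^{-1/n}\varepsilon)$ does not increase it. This proves (i). At $N=\varepsilon=1$ the integrand is at least $1$, so $e(1)\ge1$, and (ii) follows from (i). Multiplying \eqref{eq:rate} by $e(N)^p$ gives \eqref{eq:param}. In particular $Nt\le(1+p)t^{\gamma'}$, which implies the last claim.
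\end{proof}

Section~\ref{sec:trees} introduces finite sets $\T(k,P)$ of atomic measures, with $|\T(k,P)|\le2^{8nP}$, and shows how to generate them. The next lemma reduces $\V$ to one such set. We put $c_0=\lceil10\cdot2^{p+1}\rceil$.

\begin{lem}\label{lem:reduce}
Let $N\ge2(1+p)$ be an integer, and set $t=e(N)^p/N$ and $k=\lceil\log(1/t)\rceil$. For every $\nu\in\V$ there is a $\hat\nu\in\T(k,c_0N)$ with
\begin{equation}
W_p(\nu,\hat\nu)\le4(c_0N2^{-k})^{1/p}\lesssim e(N).
\end{equation}
\end{lem}
\begin{proof}
By Theorem~\ref{thm:tree}, it suffices to show that the numbers $\Lambda_\ell$ in \eqref{eq:Lambda} have sum at most $10N$. Enclose $\A_i$ in a cube of side $\diam(\A_i)$ and divide this cube into $2^{\ell m}$ equal subcubes. The part of $\A_i$ in each subcube has an image of diameter at most $2^{-\ell}$, which fits into a cube of that side. Hence
\begin{equation}\label{eq:cov}
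\cov_\nu(2^{-\ell},s)\le\min\{\kappa(s)2^{\ell m},2^{\ell n}\}.
\end{equation}
Let $\sigma_\ell=\lambda\{s:r_t(s)>2^{-\ell}\}$. Since $r_t$ is decreasing, every $s\in(\sigma_\ell,1]$ satisfies $r_t(s)\le2^{-\ell}$. This means that the right-hand side of \eqref{eq:cov} is at most $s2^{-p\ell}/t$. Moreover, $w_\ell=2^{\lfloor p\ell\rfloor-k}\ge t2^{p\ell}/4$. Letting $s\downarrow\sigma_\ell$ in \eqref{eq:Lambda}, or taking $s=1$ if $\sigma_\ell=1$, we obtain $\Lambda_\ell\le5\sigma_\ell2^{-p\ell}/t$. Therefore
\begin{equation}
\sum_{\ell\ge0}\Lambda_\ell\le\frac5t\int_0^1\sum_{\ell\ge0:\ 2^{-\ell}<r_t(s)}2^{-p\ell}\,\mathrm ds\le\frac{10}t\int_0^1r_t(s)^p\,\mathrm ds=10N,
\end{equation}
where the last step is \eqref{eq:param}.
\end{proof}

\subsection{Generating Countably Rectifiable Measures}

Our first main result bounds the number of networks.

\begin{thm}\label{thm:bits}
There is an $N_0$, depending on $p$ only, such that for every class $\V$ and every integer $N\ge N_0$ there is a collection $\mathscr R$ of at most $2^{nN}$ networks $\R\to\R^n$ with
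\begin{equation}
\sup_{\nu\in\V}\ \min_{\Psi\in\mathscr R}W_p(\nu,\Psi\#\lambda)\lesssim e(N).
\end{equation}
All these networks have one hidden layer of $2N$ neurons. For an integer $k$ with $2^k\le2N/e(N)^p$, their weights lie in $2^{-k}\Z\cap[-2^k,2^k]$ and their Lipschitz constants are at most $2^k$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:reduce} with $N'=\lfloor N/(8c_0)\rfloor$ in place of $N$. For each measure in $\T(k,c_0N')$, take the network from Theorem~\ref{thm:gen}(i), padded with zero neurons. By Lemma~\ref{lem:card} there are at most $2^{8nc_0N'}\le2^{nN}$ of them. By the triangle inequality the error is $\lesssim e(N')$, and $e(N')\lesssim e(N)$ by Lemma~\ref{lem:rate}(i). Finally, $2^k\le2N'/e(N')^p\le2N/e(N)^p$.
\end{proof}

No collection of $2^{nN}$ measures does better, whether or not it comes from networks. This is a consequence of the following converse.

\begin{prp}\label{prp:pack}
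There is an $N_0$, depending on $p$ only, such that for every real $N\ge N_0$, every class $\V$ contains more than $2^{nN}$ measures with pairwise $W_p$-distances $\gtrsim e(N)$.
\end{prp}
\begin{proof}
It suffices to find $2^{nN/(320(1+p))}$ such measures, since we may then replace $N$ by $321(1+p)N$ and use Lemma~\ref{lem:rate}(i). Set
\begin{equation}
t=\frac{e(N)^p}N,\qquad d=\Big(\frac{10(1+p)}N\Big)^{1/n}\le1,\qquad J=\lfloor\log(d^{m-n})\rfloor\le\log N.
\end{equation}
Partition $(0,1]$ into the sets $\mathcal I_j=\{2^j\le\kappa<2^{j+1}\}$, $0\le j<J$, and $\mathcal I_J=\{\kappa\ge2^J\}$. For $0\le j\le J$, define
\begin{equation}
\mu_j=\lambda(\mathcal I_j),\qquad K_j=\lceil2^{j-1}\rceil,\qquad d_j=\min\{(tK_j/\mu_j)^{1/(m+p)},d\},
\end{equation}
with $d_j=d$ if $\mu_j=0$. Then $\sum_jK_j=2^J\le d^{m-n}$. Group $j$ of the construction will put mass $\mu_j$ on $K_j$ pieces, at resolution $d_j$.

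\emph{Step 1:} We prove that
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{j=0}^J\mu_jd_j^p=\sum_{j=0}^J\min\{\mu_j^{1-\gamma}(tK_j)^\gamma,\mu_jd^p\}\ge\frac{td^{-n}}4.
\end{equation}
If $\mu_J\ge td^{-n-p}$, then the term $j=J$ alone is large enough, because $K_J\ge d^{m-n}/4$ and $(n+p)(1-\gamma)+(n-m)\gamma=n$. Suppose now that $\mu_J<td^{-n-p}$. For $j<J$ we have $\kappa\le4K_j$ on $\mathcal I_j$. The integral of a decreasing function over $\mathcal I_j$ is at most its integral over $(0,\mu_j)$. Thus \eqref{eq:param} gives
\begin{equation}\label{eq:split}
10td^{-n}=\frac{Nt}{1+p}\le4\sum_{j<J}\mu_j^{1-\gamma}(tK_j)^\gamma+\mu_J^{1-\gamma'}t^{\gamma'}.
\end{equation}
The last term is at most $td^{-n}$. If $d_j<d$, the $j$-th summand equals $\mu_jd_j^p$. If $d_j=d$, then $\mu_j\le tK_jd^{-m-p}$, so the $j$-th summand is at most $tK_jd^{-m}$; these bounds add up to at most $td^{-n}$. Hence \eqref{eq:split} yields $10td^{-n}\le4\Sigma+5td^{-n}$, and \eqref{eq:Sigma} follows.

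Put $A_j=\lfloor\mu_jd_j^p/t\rfloor$, and note that $A_j\le K_jd_j^{-m}$. For $N_0$ large enough, \eqref{eq:Sigma} gives
\begin{equation}\label{eq:A}
A:=\sum_{j=0}^JA_j\ge\frac N{40(1+p)}-\log N-1\ge\frac N{80(1+p)}.
\end{equation}

\emph{Step 2:} We construct a family of measures in $\V$. Choose distinct points $z_1,\dots,z_{2^J}$ in $d\Z^{n-m}\cap[0,1]^{n-m}$. (If $n=m$, then $J=0$ and $z_1$ is the empty vector.) Group $j$ consists of the $K_j$ indices $i$ with $2^{j-1}<i\le2^j$. For such $i$ let $\A_i=d_j\Z^m\cap[0,1]^m$. We call the points $y=(x,z_i)$, $x\in\A_i$, the sites of group $j$, and we write $d(y)=d_j$. Distinct sites satisfy
\begin{equation}\label{eq:sep}
\|y-y'\|\ge\max\{d(y),d(y')\}.
\end{equation}
Group $j$ has at least $K_jd_j^{-m}\ge\max\{A_j,1\}$ sites. Select $\max\{A_j,1\}$ of them and divide the mass $\mu_j$ equally among these. Write $\mu(y)$ for the mass of a site, and call a selected site active if $A_j\ge1$. There are $A$ active sites, and each satisfies $\mu(y)d(y)^p\ge t$.

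Let $\omega$ assign a vector in $\{0,1\}^n$ to each active site, and the zero vector to all other sites. Define
\begin{equation}
y^\omega=\frac y2+\frac{d(y)}4\,\omega(y)\in[0,1]^n,\qquad\nu^\omega=\sum_y\mu(y)\delta_{y^\omega}.
\end{equation}
By \eqref{eq:sep}, the mapping $f_i(x)=(x,z_i)^\omega$ is $\frac34$-Lipschitz on $\A_i$. For $i>2^J$ we repeat the first piece. If $s\in\mathcal I_j$, the first $\kappa(s)\ge2^j$ pieces contain groups $0,\dots,j$. The remaining mass is at most $\sum_{j'>j}\mu_{j'}\le s$, because the sets $\mathcal I_{j'}$ with $j'>j$ lie to the left of $s$. So \eqref{eq:tail} holds, and $\nu^\omega\in\V$.

\emph{Step 3:} We select a separated subfamily. Suppose that $\omega(y)\ne\omega'(y)$. Then $\|y^\omega-y^{\omega'}\|=d(y)/4$, and for every site $y'\ne y$, \eqref{eq:sep} gives
\begin{equation}
\|y^\omega-(y')^{\omega'}\|\ge\tfrac12\|y-y'\|-\tfrac14\max\{d(y),d(y')\}\ge d(y)/4.
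\end{equation}
Every coupling of $\nu^\omega$ and $\nu^{\omega'}$ therefore moves the atom at $y^\omega$ by at least $d(y)/4$. It follows that
\begin{equation}\label{eq:ham}
W_p^p(\nu^\omega,\nu^{\omega'})\ge4^{-p}t\,|\{y:\omega(y)\ne\omega'(y)\}|.
\end{equation}
There are $2^{nA}$ assignments $\omega$. The number that differ from a given one in at most $A/8$ sites is at most
\begin{equation}
2^{nA/8}\sum_{i\le A/8}\binom Ai\le2^{nA/8+0.55A}\le2^{3nA/4}.
\end{equation}
A maximal family whose members pairwise differ in more than $A/8$ sites thus has at least $2^{nA/4}$ members. By \eqref{eq:A} and \eqref{eq:ham}, this is the required number, and the pairwise distances are $\gtrsim(Nt)^{1/p}=e(N)$.
\end{proof}

Our second main result determines the best error at given connectivity and precision.

\begin{thm}\label{thm:weights}
There is a $c$, depending on $p$ only, such that for every class $\V$, every integer $M\ge cn^5$, and every $B\in\N\cup\{\infty\}$,
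\begin{equation}\label{eq:main}
\mathcal E(M,B):=\sup_{\nu\in\V}\ \inf_{\Psi\in\mathcal N_n(M,B)}W_p(\nu,\Psi\#\lambda)\asymp e(\Gamma/n),
\end{equation}
where $\Gamma=M\min\{B+\log M,M\}$. The upper bound is attained by networks of depth $\lesssim\sqrt\Gamma$ with weights in $[-2,2]$.
\end{thm}
\begin{proof}
Note that $M\le\Gamma\le M^2$. For the upper bound we may assume that $B\le M$, because replacing $B$ by $\min\{B,M\}$ does not change $\Gamma$. Let $\zeta\in(0,1)$ be a constant to be chosen, and set
\begin{equation}
N=\lfloor\zeta\Gamma/(c_0n)\rfloor,\qquad P=c_0N.
\end{equation}
If $c$ is large in terms of $p$ and $\zeta$, then $N\ge2(1+p)$ and $\sqrt M\le\zeta\Gamma/2\le nP\le\zeta\Gamma$. By Lemma~\ref{lem:rate}(ii), the integer $k$ in Lemma~\ref{lem:reduce} satisfies $k\le1+(1+p)\log N\lesssim\log M$. Hence $(8nk)^4\lesssim M^{4/5}\log^4M$, and so $(8nk)^4\le\zeta M/2\le nP$ for large $c$. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:gen}(ii) now provide, for each $\nu\in\V$, a $B$-network with error $\lesssim e(N)$, depth $\lesssim\sqrt\Gamma$, and connectivity
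\begin{equation}
\lesssim\frac{\zeta\Gamma}{B+\frac12\log M}+\sqrt{\zeta\Gamma}\le(2\zeta+\sqrt\zeta)M.
\end{equation}
The implied constant does not depend on $\zeta$. We fix $\zeta$, in terms of $p$, so that the connectivity is at most $M$. Then $e(N)\lesssim e(\Gamma/n)$ by Lemma~\ref{lem:rate}(i).

For the lower bound, apply Proposition~\ref{prp:pack} with $N=5\Gamma/n$. It gives $Q=\lceil2^{5\Gamma}\rceil$ measures in $\V$ with pairwise distances at least $\Delta$, where
\begin{equation}
1\ge\Delta\gtrsim e(\Gamma/n)\ge M^{-2}
\end{equation}
by Lemma~\ref{lem:rate}. Suppose that $\mathcal E(M,B)<\Delta/8$. Then Lemma~\ref{lem:count} gives $5\Gamma\le4M(B+\log M)$ and $5\Gamma-M^2\lesssim M\log M$. For large $c$, the second inequality implies $5\Gamma\le4M^2$. Together the two yield $5\Gamma\le4\Gamma$, a contradiction.
\end{proof}

\subsection{Explicit Rates}\label{sec:rates}

We first express the results in terms of the error. By Lemma~\ref{lem:rate}(i), $e$ is a decreasing bijection of $(0,\infty)$. Define $b(\varepsilon)=nN$, where $e(N)=\varepsilon$. Let $M(\varepsilon,B)$ be the least $M$ with $\mathcal E(M,B)\le\varepsilon$.

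\begin{cor}\label{cor:general}
As $\varepsilon\to0$, uniformly in $B\in\N\cup\{\infty\}$,
\begin{equation}
H_\varepsilon(\V)=\Theta(b(\varepsilon)),\qquad M(\varepsilon,B)=\Theta\Big(\frac{b(\varepsilon)}{B+\log b(\varepsilon)}+\sqrt{b(\varepsilon)}\Big).
\end{equation}
A collection of $2^{O(b(\varepsilon))}$ networks as in Theorem~\ref{thm:bits} generates $\V$ to within $\varepsilon$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:rate}(i), we have $a^mb(\varepsilon)\le b(\varepsilon/a)\le a^nb(\varepsilon)$ for $a\ge1$. The first and last claims therefore follow from Theorem~\ref{thm:bits} and Proposition~\ref{prp:pack}. By Theorem~\ref{thm:weights}, $M=M(\varepsilon,B)\ge M(\varepsilon,\infty)$ tends to infinity. Applying that theorem to $M$ and $M-1$ gives $\Gamma=\Theta(b(\varepsilon))$. It remains to note that $M=\max\{\Gamma/(B+\log M),\sqrt\Gamma\}$ and $\frac12\log\Gamma\le\log M\le\log\Gamma$.
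\end{proof}

We now recall the classes of \cite[Definitions 6 and 7]{RBPB}. The class $\mathscr G(n,m,C)$ consists of the probability measures carried by one piece $f(\A)$ with $\sup_{\A}\|f\|+\diam(\A)\Lip(f)\le C$. The class $\mathscr U(n,m,C,\kappa)$ consists of those carried by a union $\bigcup_if_i(\A_i)$ of diameter at most $C/2$, where $\diam(\A_i)\Lip(f_i)\le C/2$ and, for every $s\in(0,1]$, the first $\kappa(s)$ pieces carry mass at least $1-s/C$ and lie within distance $2C\kappa(s)/s$ of the origin.

Set $\tilde\kappa(s)=\kappa(\min\{Cs,1\})$, and let $R\ge\max\{2/C,2C\kappa(1)+C\}$ be a power of two. Directly from the definitions,
\begin{equation}\label{eq:sandwich}
R^{-1}\V(n,m,\tilde\kappa)\subseteq\mathscr U(n,m,C,\kappa)\subseteq R\big(2\V(n,m,\tilde\kappa)-(1,\dots,1)\big),
\end{equation}
where affine mappings act by push-forward. With $\kappa\equiv1$, the same inclusions hold for $\mathscr G(n,m,C)$. The mappings $x\mapsto Rx$ and $x\mapsto R(2x-(1,\dots,1))$ are $1$-networks of connectivity $\lesssim n\log R$. They can also be absorbed into the output layer of the networks in Theorem~\ref{thm:bits}. So all error, cardinality, and connectivity bounds above hold for $\mathscr G$ and $\mathscr U$, with constants that also depend on $R$.

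\begin{cor}\label{cor:rect}
There are $c_1,c_2,c_3>0$, depending on $p$ only, such that
\begin{equation}\label{eq:rect}
n(c_1C/\varepsilon)^m\le H_\varepsilon(\mathscr G(n,m,C))\le n(c_2C/\varepsilon)^m\quad\text{for all $\varepsilon\in(0,c_3C]$.}
\end{equation}
This class is generated to within $\varepsilon$ by $2^{O(\varepsilon^{-m})}$ quantized networks with one hidden layer, whose weights and Lipschitz constants are $O(\varepsilon^{-m-p})$. The least connectivity at precision $B$ is
\begin{equation}
\Theta\Big(\frac{\varepsilon^{-m}}{B+\log(1/\varepsilon)}+\varepsilon^{-m/2}\Big).
\end{equation}
\end{cor}
\begin{proof}
For $\kappa\equiv1$, the first entry in \eqref{eq:rate} gives $(Ne(N)^m)^\gamma\le1+p$. Since $1/(\gamma m)=1/m+1/p\le2$, we get $N^{-1/m}\le e(N)\le(1+p)^2N^{-1/m}$ for $N\ge1$. By dilation it suffices to prove \eqref{eq:rect} for $C=1$, where \eqref{eq:sandwich} holds with $R=4$. All claims now follow from Theorem~\ref{thm:bits}, Proposition~\ref{prp:pack}, and Corollary~\ref{cor:general}.
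\end{proof}

For $p=1$, the shallow networks in Corollary~\ref{cor:rect} obey the same orders of connectivity, weight magnitude, and Lipschitz constant as those of \cite[Corollary 4]{RBPB}. Our networks of least connectivity are deep, and we claim no bound on their Lipschitz constants. The next result treats countably many pieces.

\begin{cor}\label{cor:poly}
Let $m<n$, and let $I$ be as in \eqref{eq:I}.
\begin{enumerate}
\item If $I<\infty$, then $H_\varepsilon(\V)=\Theta(\varepsilon^{-m})$. If $I=\infty$, then $\varepsilon^mH_\varepsilon(\V)\to\infty$.
\item If $\kappa(s)=\Theta(s^{-1/\beta})$ as $s\to0$, where $\beta>0$, then
\begin{equation}
H_\varepsilon(\V)=\begin{cases}
\Theta(\varepsilon^{-m})&\text{if $\beta>p/m$,}\\
\Theta(\varepsilon^{-m}\log^{1+m/p}(1/\varepsilon))&\text{if $\beta=p/m$,}\\
\Theta(\varepsilon^{-np/(p+\beta(n-m))})&\text{if $\beta<p/m$.}
\end{cases}
\end{equation}
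\end{enumerate}
The same statements hold for $\mathscr U(n,m,C,\kappa)$.
\end{cor}
\begin{proof}
By Corollary~\ref{cor:general}, we have to find the order of $N$ in terms of $\varepsilon=e(N)$. Put $u=N\varepsilon^m$, which is at least $1$ for $N\ge1$. Multiplying \eqref{eq:rate} by $u^\gamma$ gives
\begin{equation}
u^\gamma=\int_0^1\min\big\{(\kappa(s)/s)^\gamma,\ u^{\gamma-\gamma'}(s\varepsilon^{n-m})^{-\gamma'}\big\}\,\mathrm ds\le I.
\end{equation}
The second entry tends to infinity as $\varepsilon\to0$. By Fatou's lemma, $u^\gamma\to I$, which proves (i).

For (ii), set $\theta=\gamma(1+1/\beta)$. Then $\theta<1$ exactly when $\beta>p/m$, and in that case (i) applies. Otherwise let $\tau=\beta(n-m)$, $t=\varepsilon^p/N$, and $\sigma=t^{\tau/(\tau+n+p)}$. The functions $t^\gamma s^{-\theta}$ and $t^{\gamma'}s^{-\gamma'}$ both equal $\sigma^{p/\tau}$ at $s=\sigma$, and the second is the smaller one exactly for $s<\sigma$. So \eqref{eq:param} yields
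\begin{equation}
\varepsilon^p=\Theta(\sigma^{1+p/\tau}L),\qquad N=\Theta(\sigma^{-n/\tau}L),\qquad L=1+\int_1^{1/\sigma}v^{-\theta}\,\mathrm dv.
\end{equation}
Eliminating the power of $\sigma$ gives $N=\Theta(\varepsilon^{-np/(p+\tau)}L^{1+n/(p+\tau)})$. If $\beta<p/m$, then $\theta>1$ and $L=\Theta(1)$. If $\beta=p/m$, then $\theta=1$, $L=\Theta(\log(1/\varepsilon))$, and $n/(p+\tau)=m/p$.

Passing from $\kappa$ to $\tilde\kappa$ changes neither the finiteness of $I$ nor the hypothesis of (ii). The last claim thus follows from \eqref{eq:sandwich}.
\end{proof}

For $p=1$ the optimal exponent is $\max\{m,n/(1+\beta(n-m))\}$. It is at most $\max\{m,1/\beta\}$, and hence strictly smaller than the exponent $m(1+1/\beta)$ in \eqref{eq:old}. The question in \cite{RBPB} therefore has a negative answer for every $\beta$. Exponential decay corresponds to $\kappa(s)=O(\log(2/s))$, so it falls under (i) and costs no logarithmic factor.

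\section{Approximation by Tree Measures and Their Generation}\label{sec:trees}

This section applies to arbitrary probability measures on $[0,1]^n$. We begin with the atomic measures that serve as approximants.

\begin{dfn}
Let $k,P\in\N$, and set $w_\ell=2^{\lfloor p\ell\rfloor-k}$ for integers $\ell\ge0$. Consider a rooted ordered tree with at most $P$ vertices. Each vertex $v$, of depth $\ell(v)$, has a position $y_v\in[0,1]^n$ and an integer multiplicity $q_v\ge0$, subject to the following conditions:
\begin{enumerate}
\item the root has position $0$, and $y_v-y_{v'}\in2^{-\ell(v)}\{-7,\dots,7\}^n$ if $v'$ is the parent of $v$;
\item $w_{\ell(v)}\le1$ for all $v$, so that in particular $\ell(v)\le k$;
\item $\sum_vq_v\le P$ and $\sum_vq_vw_{\ell(v)}=1$.
\end{enumerate}
We denote by $\T(k,P)$ the set of all measures $\sum_vq_vw_{\ell(v)}\delta_{y_v}$ that arise in this way.
\end{dfn}

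\begin{lem}\label{lem:card}
We have $|\T(k,P)|\le2^{8nP}$.
\end{lem}
\begin{proof}
There are at most $4^P$ ordered trees with at most $P$ vertices. For each of them there are at most $16^{nP}$ choices of positions and at most $\binom{2P}P\le4^P$ choices of multiplicities.
\end{proof}

Following Dudley \cite{Du}, we allow coverings to omit some mass. Let $\cov_\nu(r,s)$ be the least number of cubes of side $r$ whose union has $\nu$-measure at least $1-s$. In particular, $\cov_\nu(r,1)=0$.

\begin{thm}\label{thm:tree}
Let $\nu$ be a probability measure on $[0,1]^n$, let $k\in\N$, and set
\begin{equation}\label{eq:Lambda}
\Lambda_\ell=\inf_{0<s\le1}\big\{\cov_\nu(2^{-\ell},s)+s/w_\ell\big\}.
\end{equation}
For every integer $P\ge2^{p+1}\sum_{\ell\ge0}\Lambda_\ell$ there is a $\hat\nu\in\T(k,P)$ with
\begin{equation}
W_p(\nu,\hat\nu)\le4(P2^{-k})^{1/p}.
\end{equation}
\end{thm}
\begin{proof}
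Let $L$ be the largest $\ell$ with $w_\ell\le1$.

\emph{Step 1: Splitting $\nu$ into packets.} Start with the residual measure $\sigma=\nu$, and run through the stages $\ell=L,L-1,\dots,0$. In stage $\ell$, as long as some cube $\mathcal Q$ of side $2^{-\ell}$ has $\sigma(\mathcal Q)\ge w_\ell$, subtract the measure $w_\ell\,\sigma|_{\mathcal Q}/\sigma(\mathcal Q)$ from $\sigma$ and call it a packet of level $\ell$. We may always choose $\mathcal Q\subseteq[0,1]^n$. The total residual mass stays a multiple of $w_0=2^{-k}$, and after stage $0$ it is less than $w_0$. Hence the packets add up to $\nu$.

At the start of stage $\ell$, every cube of side $2^{-\ell-1}$ has residual mass less than $w_{\ell+1}$. For $\ell=L$ this holds because $w_{L+1}>1$. Since $\sigma\le\nu$, the total residual mass is then at most $w_{\ell+1}\cov_\nu(2^{-\ell-1},s)+s$ for every $s$, and thus at most $w_{\ell+1}\Lambda_{\ell+1}$. Stage $\ell$ therefore produces at most $(w_{\ell+1}/w_\ell)\Lambda_{\ell+1}\le2^{p+1}\Lambda_{\ell+1}$ packets. In total there are at most $P$ packets.

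\emph{Step 2: Building the tree.} Call $y\in2^{-\ell}\Z^n\cap[0,1]^n$ $\ell$-heavy if the closed ball of radius $2^{-\ell}$ around $y$ has $\nu$-measure at least $w_\ell$. For $0\le\ell\le L$, let $\mathcal Y_\ell$ be a maximal set of $\ell$-heavy points with pairwise distances greater than $3\cdot2^{-\ell}$. We take $\mathcal Y_0=\{0\}$. The balls around the points of $\mathcal Y_\ell$ are disjoint, and a cube of side $2^{-\ell}$ meets at most one of them. Given a family of such cubes that omits mass at most $s$, at most $s/w_\ell$ of the balls miss all its members. Hence $|\mathcal Y_\ell|\le\Lambda_\ell$.

Let $y\in\mathcal Y_\ell$ with $\ell\ge1$, and choose $y'\in2^{-\ell+1}\Z^n\cap[0,1]^n$ with $\|y-y'\|\le2^{-\ell}$. The ball of radius $2^{-\ell+1}$ around $y'$ contains the ball of radius $2^{-\ell}$ around $y$, and $w_{\ell-1}\le w_\ell$. So $y'$ is $(\ell-1)$-heavy and, by maximality, lies within $6\cdot2^{-\ell}$ of a point of $\mathcal Y_{\ell-1}$. We make this point the parent of $y$. The difference between $y$ and its parent lies in $2^{-\ell}\{-7,\dots,7\}^n$. The disjoint union of the $\mathcal Y_\ell$ is now a tree with at most $P$ vertices.

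\emph{Step 3: Moving the packets.} The cube of a packet of level $\ell$ lies in the ball of radius $2^{-\ell}$ around a point of $2^{-\ell}\Z^n\cap[0,1]^n$ nearest to its center. That point is therefore $\ell$-heavy. Hence the whole packet lies within $4\cdot2^{-\ell}$ of one point of $\mathcal Y_\ell$. Moving it there costs at most $w_\ell4^p2^{-p\ell}\le4^p2^{-k}$. Let $q_v$ be the number of packets moved to the vertex $v$. The resulting measure $\hat\nu$ belongs to $\T(k,P)$, and $W_p^p(\nu,\hat\nu)\le4^pP2^{-k}$.
\end{proof}

We next generate tree measures, first by shallow networks and then by sparse deep ones.

\begin{thm}\label{thm:gen}
Let $\hat\nu\in\T(k,P)$. The bound
\begin{equation}\label{eq:gen}
W_p(\hat\nu,\Psi\#\lambda)\le(P2^{-k})^{1/p}
\end{equation}
is attained by a network $\Psi$ of each of the following two kinds.
\begin{enumerate}
\item $\Psi$ has one hidden layer of at most $2P$ neurons, weights in $2^{-k}\Z\cap[-2^k,2^k]$, and $\Lip(\Psi)\le2^k$.
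\item For any given $B\in\N$, and provided that $(8nk)^4\le nP$, $\Psi$ is a $B$-network of depth $\lesssim\sqrt{nP}$ and connectivity $\lesssim nP/(B+\log(nP))+\sqrt{nP}$.
\end{enumerate}
\end{thm}
\begin{proof}
In both cases $\Psi$ will take values in $[0,1]^n$ and agree, outside a set of measure at most $P2^{-k}$, with a step function that pushes $\lambda$ to $\hat\nu$. Coupling the two through their common input then gives \eqref{eq:gen}.

For (i), list the atoms of $\hat\nu$ as $y_1,\dots,y_q$, where $q\le P$. Let $a_i\in2^{-k}\Z$ be the mass of the first $i$ atoms, and set
\begin{equation}
\Psi(u)=y_1+\sum_{i=1}^{q-1}(y_{i+1}-y_i)\big(\rho(2^ku-2^ka_i)-\rho(2^ku-2^ka_i-1)\big).
\end{equation}
The intervals $[a_i,a_i+2^{-k}]$ have disjoint interiors, and on the $i$-th one $\Psi$ interpolates linearly between $y_i$ and $y_{i+1}$. Off these intervals, $\Psi=y_i$ on $(a_{i-1},a_i]$. This proves (i).

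For (ii), write each integer in $\{-7,\dots,7\}$ as $\xi_1+2\xi_2+4\xi_3-8\xi_4$ with bits $\xi_i$. Each edge of the tree then carries a label of $4n$ bits. Let $x_v$ be the code $\langle\cdots\rangle$ of the concatenated labels on the path from the root to $v$. We construct a program that traverses the tree depth-first and satisfies
\begin{equation}
(x,r,w)=(x_v,4^{-4n\ell(v)},w_{\ell(v)})
\end{equation}
whenever it is at the vertex $v$.

The program begins by halving $w$ exactly $k$ times. To descend from depth $\ell$ to depth $\ell+1$, it processes the bits of the edge label in order. For each bit it halves $r$, adds $r$ to $x$ if the bit is $1$, and halves $r$ again. It then doubles $w$ exactly $\lfloor p(\ell+1)\rfloor-\lfloor p\ell\rfloor\le\lceil p\rceil$ times. To ascend, it undoes these instructions in reverse order. On its first visit to $v$, it executes $a\leftarrow a+w$ exactly $q_v$ times. The program is complete, and its length is at most
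\begin{equation}
k+2P(12n+\lceil p\rceil)+P\le T:=(26+2\lceil p\rceil)nP.
\end{equation}
It has precision $h=8nk\le T^{1/4}$. By \eqref{eq:law}, its output function satisfies $F\#\lambda=\sum_vq_vw_{\ell(v)}\delta_{x_v}$. The register $a$ takes at most $P$ values below $1$, so the points of $[0,1]$ that are not regular have measure at most $P2^{-h}\le P2^{-k}$. Theorem~\ref{thm:program} gives a $B$-network $\Phi$, within the bounds of (ii), that equals $F$ at all regular points.

It remains to recover $y_v$ from $x_v$. Extract $4nk$ bits by \eqref{eq:extract}, carrying the earlier bits along. Bits beyond the end of the path are zero. The position $y_v$ is a fixed linear function of these bits, in which each bit enters one coordinate with a coefficient $\pm2^i$, $-k\le i\le2$. Compute this function by Lemma~\ref{lem:calc}(iii), and apply $y\mapsto\rho(y)-\rho(y-1)$ to each coordinate. This defines a $1$-network $\Xi\colon\R\to[0,1]^n$ with $\Xi(x_v)=y_v$ for all $v$. Its depth and connectivity are $\lesssim(nk)^2\le\sqrt{nP}$. We take $\Psi=\Xi\circ\Phi$, and the comparison step function is $\Xi\circ F$.
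\end{proof}

As a further consequence, for measures on the cube we halve the exponent in the parameter count of \cite{YLW}, whose upper dimension is the number $d^*$ below.

\begin{cor}
Let $\nu$ be a probability measure on $[0,1]^n$, and let
\begin{equation}
d>d^*:=\limsup_{r\to0}\frac{\log\cov_\nu(r,r^p)}{\log(1/r)}.
\end{equation}
Then $\nu$ is generated to within $\varepsilon$ in $W_p$ by a network with weights in $[-2,2]$ and connectivity $O(\varepsilon^{-d/2})$, where the constant depends on $\nu$, $d$, and $p$.
\end{cor}
\begin{proof}
Fix $d'\in(d^*,d)$, let $j$ be a large integer, and set $k=\lceil(p+d')j\rceil$. In \eqref{eq:Lambda}, take $s=2^{-pj}$ for $\ell\le j$ and $s=1$ for $\ell>j$. This gives $\Lambda_\ell\le3\cdot2^{d'j}$ for $\ell\le j$ and $\sum_{\ell>j}\Lambda_\ell\le4\cdot2^{d'j}$. Theorems~\ref{thm:tree} and \ref{thm:gen}(ii) therefore apply with $P=\Theta(j2^{d'j})$ and $B=nP$. They give error $O(j^{1/p}2^{-j})$ and connectivity $O(j^{1/2}2^{d'j/2})$, and the claim follows because $d'<d$.
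\end{proof}

\appendix
\section{A Counting Bound for Generators}\label{sec:count}

We use Warren's theorem in the form given in \cite[Corollary 2.1]{GJ}: if $Z\ge M$, then $Z$ real polynomials of degree at most $D\ge1$ in $M$ variables realize at most $(8\mathrm eDZ/M)^M\le(22DZ/M)^M$ sign vectors in $\{-1,0,1\}^Z$. The first bound below is the usual count of sparse quantized networks, as in \cite{BGKP}. The second adapts the argument of \cite[Section 4]{HPWL} to feedforward networks of arbitrary architecture.

\begin{lem}\label{lem:count}
Let $M\ge\max\{n,4\}$, $B\in\N\cup\{\infty\}$, and $\Delta\in(0,1]$. Let $\nu_1,\dots,\nu_Q$ be probability measures on $[0,1]^n$ with pairwise $W_p$-distances at least $\Delta$. Suppose that $W_p(\nu_i,\Psi_i\#\lambda)\le\Delta/8$ for networks $\Psi_i\in\mathcal N_n(M,B)$. Then
\begin{align}
\log Q&\le4M(B+\log M),\label{eq:count1}\\
\log Q-M^2&\lesssim M\log\big(M\log(2Q)/\Delta\big).\label{eq:count2}
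\end{align}
\end{lem}
\begin{proof}
A hidden neuron whose bias and incoming weights all vanish has output zero and can be deleted. At most $M$ hidden neurons remain, and we number them layer by layer. After padding with zeros, each network in $\mathcal N_n(M,B)$ is thus described by an acyclic graph with exactly $M$ weighted edges. Its vertices are the constant $1$, the input, $M$ ordered hidden neurons, and $n$ outputs. There are at most $((M+2)(M+n))^M\le M^{3M}$ such graphs. The $\Psi_i$ are distinct functions, and $|\D_B|\le2^{4B}$ for finite $B$. This gives \eqref{eq:count1}, which is void for $B=\infty$.

For \eqref{eq:count2}, set $G=\lceil8/\Delta\rceil$ and let $\pi$ act on each coordinate by
\begin{equation}
\pi(x)=G^{-1}|\{g\in\{1,\dots,G\}:x\ge g/G\}|.
\end{equation}
This mapping differs by at most $\Delta/8$ from coordinatewise clipping to $[0,1]$, which is $1$-Lipschitz and fixes each $\nu_i$. Hence $W_p(\nu_i,(\pi\circ\Psi_i)\#\lambda)\le\Delta/4$, and the measures $(\pi\circ\Psi_i)\#\lambda$ have pairwise distances at least $\Delta/2$. The functions $\pi\circ\Psi_i$ take values in $[0,1]^n$, so any two of them differ on a set of measure at least $(\Delta/2)^p$.

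Draw $U=\lceil2(2/\Delta)^p\log(2Q)\rceil$ independent uniform points in $[0,1]$. The probability that two of the functions agree at all these points is at most $Q^2\exp(-U(\Delta/2)^p)<1$. We can therefore fix $U$ points on which the $Q$ functions have distinct restrictions.

Now fix a graph, and regard its $M$ edge weights as variables. For each of the $U$ points and each subset of the hidden neurons, replace $\rho$ by the identity on the subset and by zero elsewhere. The $M$ preactivations, and the $nG$ differences between an output and a threshold $g/G$, become polynomials of degree at most $M$. This gives $Z=U2^M(M+nG)$ polynomials. By induction along the hidden neurons, their signs determine which neurons are actually active at each point. They therefore determine the restriction of $\pi\circ\Psi$ to the $U$ points. Warren's theorem yields
\begin{equation}
Q\le M^{3M}\big(22\,U2^M(M+nG)\big)^M.
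\end{equation}
Taking logarithms and using $n\le M$ proves \eqref{eq:count2}.
\end{proof}

\end{document}
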